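# Approximating the Maximal Root-Tree of a Deep Binary Tree with Log-Concave Entries Takes exp(Θ(ε^(−1/2))) Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Sun and Ye project a vector onto a non-negative max-heap by repeatedly finding a *maximal root-tree*, a subtree that contains the root and has the largest mean. They observe linear running time on full binary trees with Gaussian or uniform entries. We determine how far the search for this subtree can be accelerated when an additive error $\varepsilon$ is allowed. Suppose that the entries are i.i.d. from a log-concave law with non-negative mean and finite positive exponential moments, that $\varepsilon$ is small, and that the full binary tree has at least $C\varepsilon^{-5/4}$ levels. We prove that every randomized algorithm that finds an $\varepsilon$-optimal root-tree with probability at least $1/2$ must read $\exp(\Omega(\varepsilon^{-1/2}))$ entries, counting those it outputs. Under the same assumptions, we give a local search that runs in time $\exp(O(\varepsilon^{-1/2}))$, independently of the size of the tree, and succeeds with probability $1-O(\varepsilon^{3/4})$.

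## 1 Introduction

When the features of a regression model form a tree, one often wants to select a feature only together with its parent. Liu, Sun and Ye [11] enforce this with the non-negative max-heap

$$P=\{\mathbf x\ge 0:\ x_i\ge x_j \text{ whenever } j \text{ is a child of } i\}. \tag{1}$$

Their algorithm for projecting $\mathbf v\in\mathbb R^p$ onto $P$ rests on one operation. A *root-tree* of a tree $T$ is a finite connected set of nodes containing the root. The operation finds a root-tree attaining

$$m_{\max}(T)=\max_S m(S),\qquad m(S)=\max\Big(\frac1{|S|}\sum_{i\in S}v_i,\ 0\Big). \tag{2}$$

Their procedure for (2), Abuam, takes $O(p^2)$ time, and their experiments on full binary trees with Gaussian and uniform entries show linear scaling. The whole projection can be computed in $O(p\log p)$ time [12], and (2) can be solved in $O(p)$ time [6]. A faster algorithm for (2) must leave most of the input unread. This is impossible in the worst case, since a single huge leaf can determine the answer. We ask what is possible on the random inputs of [11].

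The closest earlier work concerns the search for a nearly optimal *path* [1, 3, 10]. For Bernoulli entries of mean below $1/2$, Pemantle [13] proved a lower bound of $n\exp(c\varepsilon^{-1/2})$ for paths of length $n$. The exponent reflects the cutoff effect of Brunet and Derrida [5]; see also [9]. We borrow three ideas from this literature: searching above a barrier, imposing a cutoff, and showing that a successful search must meet a rare node. For root-trees, however, a gain in one branch can offset a loss in another, so the problem is governed by a nonlinear recursion.

Aldous [2] used such a recursion for subtrees of minimum mean, and a related one defines the Derrida–Retaux model [7]. For integer entries, our recursion is the parking process whose phase transition was located by Aldous, Contat, Curien and Hénard [4]. Contat and Curien [8] showed, for bounded integer models, that critical parked clusters are described by a $3/2$-stable random walk. These results guide our analysis. They do not cover continuous entries or the cost of searching, so we prove the estimates that we need.

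Our main contribution is to show that solving (2) within $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/2}))$ queries. This holds for small $\varepsilon$, on full binary trees with at least $C\varepsilon^{-5/4}$ levels, for the i.i.d. log-concave inputs of Definition 1. In this setting the dependence on $p$ can be removed, but no algorithm is polynomial in $1/\varepsilon$. Section 2 analyzes the recursion at its critical point. Section 3 gives the algorithm, and Section 4 constructs the root-trees that it finds. Section 5 proves the lower bound, and Section 6 concludes.

## 2 The Critical Flux

Let $T_d$ be the first $d$ levels of the infinite binary tree, so that $p=2^d-1$. The root has depth $0$, and the children of $i$ are $i'$ and $i''$. All nodes of the infinite tree carry independent copies $v_i$ of a random variable $v$. Constants $c,C>0$ depend only on the law of $v$ and may change from line to line.

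**Definition 1.** *The law of $v$ is admissible if it has a log-concave density, $\mathbb Ev\ge0$, and $\mathbb Ee^{tv}<\infty$ for all $t>0$.*

We assume admissibility throughout. Both laws used in [11], the standard Gaussian and the uniform law on $[0,1]$, are admissible.

**Definition 2.** *A root-tree $S$ of $T_d$ is $\varepsilon$-optimal if $m(S)\ge m_{\max}(T_d)-\varepsilon$. An $N$-query algorithm reads at most $N$ entries, at arbitrary nodes chosen adaptively and possibly at random, and outputs a root-tree whose entries it has read. It may know $d$, $\varepsilon$ and the law of $v$.*

Reading the output costs no more than listing it, so lower bounds on queries also bound running time.

**Definition 3.** *The flux $X_i(\lambda)$ is the supremum of $\sum_{j\in S}(v_j-\lambda)$ over the empty set and all root-trees $S$ of the infinite subtree rooted at $i$.*

The flux satisfies

$$X_i(\lambda)=\big(v_i-\lambda+X_{i'}(\lambda)+X_{i''}(\lambda)\big)_+. \tag{3}$$

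Write $X(\lambda)$ for the flux at the root, and set $\lambda_*=\inf\{\lambda:\mathbb EX(\lambda)<\infty\}$. There are at most $4^n$ root-trees of size $n$, so $\mathbb Ee^{X(\lambda)}\le\sum_{n\ge0}(4\mathbb Ee^{v-\lambda})^n$. Hence $\lambda_*<\infty$.

Let $X^{(n)}(\lambda)$ be the flux computed on the first $n$ levels, and let $g=\lambda-\mathbb Ev$. By (3), $\mathbb EX^{(n+1)}-g\ge2(\mathbb EX^{(n)}-g)$. Thus $\mathbb EX^{(n)}(\lambda)\le g$ for all $n$ when $\lambda>\lambda_*$. Continuity in $\lambda$ and monotone convergence give $\mathbb EX(\lambda_*)\le\lambda_*-\mathbb Ev$. Since $\mathbb E(v-\mathbb Ev)_+>0$, it follows that $\lambda_*>\mathbb Ev\ge0$.

From now on, fluxes are taken at $\lambda_*$, and $\xi_i=v_i-\lambda_*$. For a set of nodes, write $\xi(S)=\sum_{i\in S}\xi_i$. At the root, (3) reads $X=Y_+$, where $Y=\xi+X'+X''$ is a sum of independent terms. Put

$$q=\mathbb P(X=0),\qquad \varphi(t)=\mathbb Ee^{t\xi},\qquad G(t)=\mathbb Ee^{tX},\qquad u(t)=2\varphi(t)G(t).$$

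**Lemma 1.** *There are $\theta,a>0$ such that $u(\theta)=1$, $G(\theta)>1$, and*

$$u(\theta-s)=1+as^{3/2}(1+O(s))\qquad\text{as } s\downarrow0. \tag{4}$$

**Proof:** Let $\theta=\sup\{t:G(t)<\infty\}$. We first show that $\theta>0$, adapting [4, Lemma 1]. Let $M_k$ be the largest flux at depth $k$. The leftmost node attaining it is independent of the entries above depth $k$, so $\mathbb EX\ge\mathbb EM_k+k\mathbb E\xi$. Thus $\mathbb EM_k\le(k+1)|\mathbb E\xi|$. Since $M_k$ is a maximum of $2^k$ independent copies of $X$, Markov's inequality gives $\mathbb P(X>2(k+1)|\mathbb E\xi|)\le2^{-k}$.

Whenever $t>0$ and $G(t)<\infty$, the identity $X=Y_+$ gives

$$G(t)=\varphi(t)G(t)^2+R(t),\qquad R(t)=\mathbb E[1-e^{tY};\,Y\le0]\ge0. \tag{5}$$

We claim that $u(t)\ge1$ at every such $t$. Otherwise, the map $g\mapsto\varphi(t)g^2+R(t)$ has slope below one at its fixed point $G(t)$. There are then $g_0>G(t)$ and $\eta>0$ with $e^{t\eta}\varphi(t)g_0^2+R(t)\le g_0$.

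Iterate (3) in law at $\lambda_*-\eta$, starting from $X$. Every iterate stochastically dominates $X$, so its remainder term in (5) is at most $R(t)$. By induction, its exponential moment of order $t$ is at most $g_0$. The iterates also dominate $X^{(n)}(\lambda_*-\eta)$, which contradicts the definition of $\lambda_*$. This proves the claim.

If $\xi<0$ almost surely, then $u=2\varphi$ tends to zero, contrary to the claim. Hence $\mathbb P(\xi>0)>0$, so $G(t)>1$ for $t>0$ and $\varphi(t)\to\infty$. By (5), $\varphi G\le1$ on $(0,\theta)$. Therefore $\theta<\infty$ and $G(\theta)<\infty$. Solving (5) gives

$$u=1+\sqrt{1-4\varphi R}\qquad\text{on }(0,\theta].$$

The function $1-4\varphi R$ is analytic near $\theta$. It is not identically zero, because $u''\ge2\mathbb E\xi_+^2>0$ on $(0,\theta)$. The Laplace transform of a positive measure is singular at its abscissa of convergence [16, Chapter II]. Thus $G$, and hence $u$, has no analytic continuation through $\theta$. It follows that $1-4\varphi R$ has a zero of odd order $k$ there.

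Consequently $u(\theta-s)=1+s^{k/2}h(s)$, with $h$ analytic and $h(0)>0$. The positive lower bound on $u''$ excludes $k=1$ and $k\ge5$. $\square$

Define the probability measures

$$\kappa(dy)=\frac{e^{\theta y}\,\mathbb P(\xi\in dy)}{\varphi(\theta)},\qquad \pi(dx)=\frac{e^{\theta x}\,\mathbb P(X\in dx)}{G(\theta)}.$$

Since $\varphi(\theta)G(\theta)=1/2$, equation (3) becomes

$$\pi=\pi_0\delta_0+\tfrac12(\kappa*\pi*\pi)|_{(0,\infty)},\qquad \pi_0=q/G(\theta). \tag{6}$$

Taking masses gives $\pi_0\ge1/2$, and hence $q>1/2$. Moreover,

$$\int e^{-sx}\,(\kappa*\pi)(dx)=u(\theta-s)\qquad(0\le s\le\theta). \tag{7}$$

By (4), $\kappa*\pi$ has mean zero. In particular, $\kappa$ has negative mean.

## 3 Asbd: A Search with Bounded Debt

**Definition 4.** *A growth order of a root-tree is an ordering of its nodes in which every non-empty prefix is a root-tree.*

**Definition 5.** *The cluster of a node $i$ is empty if $X_i=0$. Otherwise it consists of $i$ and the clusters of $i'$ and $i''$.*

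### 3.1 Proposed Algorithm

The search continues below a node as long as some known root-tree through that node has sum at least $-B$, after subtracting $\lambda$ from each entry.

---

**Algorithm 1** A Search with Bounded Debt: Asbd

**Input:** query access to $T_d$, and parameters $\lambda$, $B$, $H\le d$, $N$

**Output:** a root-tree of $T_d$

1. Read the root, and let $E$ consist of the root.
2. Call $i\in E$ *eligible* if its children are unread and lie in the first $H$ levels, and some root-tree $S\subseteq E$ containing $i$ has $\sum_{j\in S}(v_j-\lambda)\ge-B$.
3. While $|E|<N$ and an eligible node exists, read its children and add them to $E$.
4. Return the maximal root-tree of $E$.

---

The best sum through each node of $E$ is computed by one bottom-up and one top-down pass. With Abuam in Step 4, the algorithm uses at most $N+1$ queries and $O(N^2)$ arithmetic operations.

### 3.2 Illustration & Justification

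Take $\lambda=1$ and $B=2$. Suppose that the root has entry $0$ and its children have entries $-1$ and $0.5$. The best sums through the two children are $-3$ and $-1.5$, so only the second is eligible. If expanding it reveals an entry $4$, the best sum through the first child rises to $-0.5$. A gain in one branch has reopened the other.

The analysis uses the following lemma, proved in Section 4.

**Lemma 2.** *There is $C_2\ge1$ such that, for every large integer $L$, the following holds with probability $1-O(L^{-3/2})$. There is a root-tree $S_1$ with $|S_1|\ge L^3$ such that both $S_1$ and the cluster $S_2$ of the root*

1. *have at most $2L^3$ nodes,*
2. *lie in the first $C_2L^{5/2}$ levels, and*
3. *have a growth order whose prefixes $S$ all satisfy $\xi(S)\ge-C_2L$.*

*In particular, $m(S_1)\ge\lambda_*-C_2/L^2$.*

**Theorem 1.** *For every admissible law there are $C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $d\ge C\varepsilon^{-5/4}$ and $\lambda\in[\lambda_*,\lambda_*+\varepsilon]$. For suitable $B,H$ and $N\le\exp(C\varepsilon^{-1/2})$, depending only on $\varepsilon$ and the law, Algorithm 1 returns an $\varepsilon$-optimal root-tree with probability at least $1-C\varepsilon^{3/4}$.*

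**Proof:** Set $L=\lceil\sqrt{C_2/\varepsilon}\,\rceil$, $B=5C_2L$ and $H=\lceil C_2L^{5/2}\rceil$.

Suppose that a node at depth $k$ is expanded. Since $\lambda\ge\lambda_*$, the $k+1$ values $\xi_j$ on its path to the root, together with the fluxes of the $k+2$ subtrees attached to that path, sum to at least $-B$. These variables are independent, so this event has probability at most

$$e^{\theta B}\varphi(\theta)^{k+1}G(\theta)^{k+2}=2^{-k-1}G(\theta)e^{\theta B}.$$

Summing over the nodes gives $\mathbb E|E|\le1+HG(\theta)e^{\theta B}$. Let $N$ be $L^2$ times this bound. With probability at least $1-L^{-2}$, the search stops because no node is eligible.

Assume this event and the event of Lemma 2. For small $\varepsilon$ we have $\varepsilon L^2\le2C_2$. Every prefix $S$ in either growth order therefore satisfies

$$\sum_{j\in S}(v_j-\lambda)\ge-C_2L-2\varepsilon L^3\ge-B.$$

Induction along the growth orders shows that $S_1,S_2\subseteq E$.

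If $m_{\max}(T_d)\le\lambda_*$, then $S_1$ is $\varepsilon$-optimal, and so is the output. Otherwise, let $S^*$ be the maximal root-tree of $T_d$. For each $j\in S^*$, the subtree of $S^*$ rooted at $j$ has mean at least $m_{\max}(T_d)$, since otherwise deleting it would raise the mean. Thus $X_j>0$ for every $j\in S^*$. It follows that $S^*\subseteq S_2\subseteq E$, and the output is optimal. $\square$

The exact value of $\lambda_*$ is not needed. One can run the search for all multiples $\lambda$ of $\varepsilon$ in $[0,1/\varepsilon]$ and keep the best output.

## 4 Finding Large Clusters with Small Debt

We label the nodes of a cluster $\tau$ with their entries and fluxes. Let $x(\tau)$ be its root flux, with $x(\emptyset)=0$. Let $\Pi$ be the law of the root cluster under the probability measure $e^{\theta X}\mathbb P/G(\theta)$. Under $\Pi$, the flux $x(\tau)$ has law $\pi$. The original probability of any event concerning the cluster is at most $G(\theta)$ times its $\Pi$-probability.

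The derivation of (6) also gives the following *splitting rule*. Take independent $y\sim\kappa$ and $\tau_1,\tau_2\sim\Pi$, and join $\tau_1,\tau_2$ below a root with $\xi=y$. For any set $\mathcal A$ of non-empty clusters,

$$\Pi(\mathcal A)=\tfrac12\Pr\big(y+x(\tau_1)+x(\tau_2)>0\text{ and the joined tree is in }\mathcal A\big). \tag{8}$$

**Definition 6.** *The debt $b(\tau)$ of a finite cluster is the minimum, over growth orders, of $\max_S\xi(\tau\setminus S)$. Here $S$ ranges over all prefixes, including the empty one.*

For a finite cluster, $\xi(\tau)=x(\tau)\ge0$. Every prefix of an optimal order therefore has $\xi(S)\ge-b(\tau)$. Listing the root, then $\tau_1$, then $\tau_2$ gives

$$b(\tau)\le\max\{x(\tau),\ b(\tau_1)+x(\tau_2),\ b(\tau_2)\}. \tag{9}$$

This holds for either numbering of the two subtrees. It is a weighted analogue of the register count of [14].

**Lemma 3.** *Clusters are almost surely finite. For all $L\ge1$ and all small $\zeta>0$:*

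1. *$\Pi(\tau\text{ has more than }L\text{ levels})\le C/L$.*
2. *$\Pi(|\tau|>L)\le CL^{-1/2}$, and $\mathbb E_\Pi(1-\zeta)^{|\tau|+1}\le1-c\zeta^{3/4}$.*
3. *$\Pi(\text{some flux in }\tau\text{ exceeds }L)\le CL^{-3/2}$.*
4. *$\Pi(b(\tau)>L)\le CL^{-3/2}$.*

**Proof:** *Part 1.* Let $h_n$ be the $\Pi$-probability of more than $n$ levels. By (8), $h_{n+1}\le h_n-h_n^2/2$, so $h_n\le2/n$. This also proves finiteness.

For the next two parts, given a measure $0\le\nu\le\pi$, write $\mu=\pi-\nu$, let $D$ be the mass of $\mu$, and put

$$\omega=\tfrac12\kappa*(\pi+\nu)*\mu=\kappa*\pi*\mu-\tfrac12\kappa*\mu*\mu. \tag{10}$$

This is a non-negative measure of mass $D-D^2/2$.

*Part 2.* Take $\nu(dx)=\mathbb E_\Pi[(1-\zeta)^{|\tau|+1};\,x(\tau)\in dx]$. The weight is multiplicative over the two subtrees, so (8) gives

$$\mu=\zeta\pi_0\delta_0+\omega|_{(0,\infty)}. \tag{11}$$

Taking masses yields $D\le\sqrt{2\zeta}$. The choice $\zeta=1/L$ proves the first assertion.

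Next, integrate $e^{-sx}-1$ against (11). By (7) and (10), for small $s>0$,

$$\int_{x\le0}(e^{-sx}-1)\,\omega(dx)\le\big(u(\theta-s)-1\big)\int e^{-sx}\mu(dx)+\frac{D^2}2\le Cs^{3/2}D+\frac{D^2}2.$$

We have $\omega\ge\frac12\zeta\pi_0^2\kappa$, and $\kappa$ has negative mean. The left side is therefore at least $cs\zeta$. Taking $s=\sqrt\zeta$ gives $D\ge c\zeta^{3/4}$.

*Part 3.* Take $\nu(dx)=\Pi(x(\tau)\in dx,\text{ all fluxes}\le L)$. Now

$$\mu=\omega|_{(0,\infty)}+\sigma,\qquad \sigma=\tfrac12(\kappa*\nu*\nu)|_{(L,\infty)}.$$

Taking masses shows that $\sigma$ has mass at least $D^2/2$. Let $\bar\mu=\int x\,\mu(dx)$. Since $\kappa*\pi$ has mean zero and $\kappa$ has negative mean, (10) gives $\int x\,\omega(dx)\ge\bar\mu-D\bar\mu$. Restricting $\omega$ to $(0,\infty)$ only increases this integral. Hence

$$\bar\mu\ge\bar\mu-D\bar\mu+LD^2/2,$$

and so $\bar\mu\ge LD/2$.

By (4) and the analyticity of $\varphi$, we have $\int(e^{-sx}-1+sx)\,\pi(dx)=O(s^{3/2})$. Taking $s=1/L$ gives $\int_{x>L/4}x\,\pi(dx)\le CL^{-1/2}$. Since $\mu\le\pi$, it follows that $\bar\mu\le LD/4+CL^{-1/2}$. The two bounds on $\bar\mu$ give $D\le CL^{-3/2}$.

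*Part 4.* Write $t(L)=\Pi(b>L)$. Let $\mathcal A$ consist of the clusters with debt above $L$ and all fluxes at most $L/4$, and let $A=\Pi(\mathcal A)$. If a cluster is in $\mathcal A$ but neither of its two subtrees is, then (9) forces both subtrees to have debt above $3L/4$. By (8),

$$A\le A-\tfrac12A^2+\tfrac12\big(t(3L/4)-A\big)^2.$$

Since $A\le t(3L/4)$, this implies $A\le t(3L/4)/2$. Part 3 now gives

$$t(L)\le CL^{-3/2}+\tfrac12t(3L/4).$$

Because $\frac12(4/3)^{3/2}<1$, the function $L^{3/2}t(L)$ is bounded. $\square$

**Lemma 4.** *For every large integer $L$, with probability at least $e^{-CL}$ the root cluster has at least $L^3$ nodes, at most $CL^{5/2}$ levels, and debt at most $CL$.*

**Proof:** We build the cluster along a path, using the many-to-one change of measure for branching random walks [15]. Let $(y_j,\tau_j)$ be independent pairs with law $\kappa\otimes\Pi$. They represent the successive path entries and side clusters, from the bottom upwards. Set

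$$V_k=\sum_{j\le k}\big(y_j+x(\tau_j)\big),\qquad n=\lceil L^{3/2}\rceil.$$

*One block.* By (4) and (7), $\mathbb Ee^{-sV_n/L}\to e^{as^{3/2}}$ for every $s\ge0$. Also,

$$\mathbb E|V_n|=2\mathbb E(-V_n)_+\le2L\,\mathbb Ee^{-V_n/L}\le CL.$$

Thus $V_n/L$ converges in law to a centered $3/2$-stable variable, which takes both signs with positive probability. By Doob's maximal inequality, there are constants $M,p_0>0$ such that, for large $L$, each of the two events

$$\Big\{\max_{j\le n}|V_j|\le ML,\ \ \pm V_n\ge0\Big\}$$

has probability at least $p_0$. From any starting point in $I=[2ML,4ML]$, choose the sign pointing towards $3ML$. With probability at least $p_0$, a block of $n$ steps then stays in $[ML,5ML]$ and ends in $I$.

We impose two further conditions on the block. First, each side cluster must have debt at most $KL$, at most $Kn$ levels, and at most $L^4$ nodes. By Lemma 3, this fails with probability at most

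$$Cn\big((KL)^{-3/2}+(Kn)^{-1}+L^{-2}\big)\le p_0/4$$

for a large constant $K$ and all large $L$.

Second, we require $\sum_{j\le n}(|\tau_j|+1)\ge\gamma L^2$. Apply Markov's inequality and Part 2 of Lemma 3 with $1-\zeta=e^{-1/(\gamma L^2)}$. The failure probability is at most

$$e\,(1-c\zeta^{3/4})^n\le\exp(1-c\gamma^{-3/4})\le p_0/4$$

for a small constant $\gamma$. A block thus meets all conditions with probability at least $p_0/2$, wherever in $I$ it starts.

*The whole path.* A step is positive with positive probability. Hence there are constants $r,p_1>0$ such that, with probability $p_1$, a step lies in $[r,3r/2]$ and its side cluster has size and debt bounded by a constant. After $k_0=\lceil2ML/r\rceil$ such steps, the walk is in $I$.

Let $\Gamma$ be the event that these steps occur and are followed by $\lceil L/\gamma\rceil$ successful blocks. It has probability at least $e^{-CL}$, and it involves a fixed number $k\le CL^{5/2}$ of steps.

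Return to the original input. Count the nodes $w$ at depth $k$ such that $X_w=0$ and the entries and side clusters at the $k$ ancestors of $w$ satisfy $\Gamma$. Since $2\varphi(\theta)G(\theta)=1$, the expected count is

$$q\,\mathbb E[e^{-\theta V_k};\,\Gamma]\ge e^{-CL}.$$

For any such $w$, the ancestors have fluxes $V_1,\dots,V_k>0$. The root cluster therefore consists of these ancestors and their side clusters. It has between $L^3$ and $CL^{13/2}$ nodes, and at most $k+Kn$ levels. Applying (9) along the path, with the side cluster listed first, bounds its debt by $(K+5M)L$.

Every counted node is outside the cluster and has its parent inside it. The count is thus at most $CL^{13/2}+1$. Dividing the expected count by this bound proves the lemma. $\square$

**Proof of Lemma 2:** The assertions about $S_2$ follow from Lemma 3. For $S_1$, choose $\ell=O(L)$ with $2^\ell e^{-CL}\ge L$, where $C$ is the constant of Lemma 4. With probability at least $1-e^{-L}$, some node at depth $\ell$ has a cluster as in that lemma. Take the leftmost one.

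This choice is independent of the entries above depth $\ell$. Log-concave laws have exponential tails, so the sum of $|\xi_j|$ over the ancestors of the chosen node is $O(L)$ with probability at least $1-e^{-cL}$. Let $S_1$ consist of these ancestors, followed by the first $L^3$ nodes in an optimal growth order of the cluster. $\square$

## 5 Bounding the Number of Queries from Below

At any level below $\lambda_*$, the expected flux is infinite. We show that a cap at $L$ restores stability when the level is lowered by a small multiple of $L^{-2}$.

**Definition 7.** *Given $L,\eta>0$, the capped flux on $T_d$ is*

$$Z_i=\min\{L,\ (\xi_i+\eta+Z_{i'}+Z_{i''})_+\},$$

*with $Z_i=0$ outside $T_d$.*

**Lemma 5.** *There is $c_1>0$ such that, for $\eta=c_1/L^2$ and $L\to\infty$,*

$$\mathbb P(Z_i>0)\le1-q+o(1),\qquad \mathbb P(Z_i=L)\le Ce^{-\theta L},$$

*uniformly in $d$ and $i$.*

**Proof:** *A test function.* Let $s=1/L$ and $f(y)=1+C_0s-e^{-sy}$, so that $f\ge0$ on $[0,\infty)$. We can choose the constant $C_0$ so that

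$$\int_{y\le-x}f(x+y)\,\kappa(dy)\ge0\qquad\text{for every }x\ge0. \tag{12}$$

Indeed, $\kappa$ is log-concave, and so is its distribution function $F$. Hence $F(-x-r)/F(-x)\le F(-r)/F(0)$ for $r\ge0$, whenever $F(-x)>0$. The conditional law of $-(x+y)$ given $y\le-x$ is thus stochastically largest at $x=0$. There it has a finite exponential moment of order $\theta$, by the definition of $\kappa$. By convexity, its exponential moment of order $s\le\theta$ is at most $1+C_0s$. This is (12).

*A dominating sequence.* We define laws of non-negative variables $\tilde X_n$, starting from $\tilde X_0=X$. Let $\tilde Y_n=\xi+\eta+\tilde X_n'+\tilde X_n''$, with independent terms, and set

$$\mathbb P(\tilde X_{n+1}>x)=\begin{cases}\mathbb P(\tilde Y_n>x),&0\le x<L,\\ \mathbb P(X>x),&x\ge L.\end{cases}$$

By induction, this is a valid tail function, and $\tilde X_n$ increases stochastically with $n$. Also, $\tilde X_n$ dominates the capped flux of a tree with $n$ levels. Put

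$$W_n(x)=\mathbb P(\tilde X_n>x)-\mathbb P(X>x),\qquad D_n(y)=\mathbb P(\tilde Y_n>y)-\mathbb P(Y>y).$$

Then $D_n\ge0$, $W_0=0$, and $W_n\le W_{n+1}=D_n\mathbf 1_{[0,L)}$. Define

$$\alpha_n=\int e^{\theta x}W_n(x)\,dx,\qquad \beta_n=\int e^{(\theta-s)x}W_n(x)\,dx.$$

Since $W_n$ is supported on $[0,L)$, we have $\alpha_n/e\le\beta_n\le\alpha_n$.

Suppose that $\alpha_n\le1$ and $\eta\le s$. For $(r,w)=(\theta,\alpha_n)$ and for $(r,w)=(\theta-s,\beta_n)$,

$$\begin{aligned}\int_{\mathbb R}e^{ry}D_n(y)\,dy&=\frac{e^{r\eta}\varphi(r)(G(r)+rw)^2-\varphi(r)G(r)^2}{r}\\&=u(r)w+\eta\,\varphi(r)G(r)^2+O(w^2+\eta^2).\end{aligned} \tag{13}$$

In particular,

$$\alpha_{n+1}\le\alpha_n+C(\eta+\alpha_n^2). \tag{14}$$

*A forbidden interval.* The function $D_n$ is the convolution of the law of $\xi$ with

$$J_n(x)=\mathbb P(\eta+\tilde X_n'+\tilde X_n''>x)-\mathbb P(X'+X''>x),$$

which is non-negative and vanishes for $x<0$. Integrating (12) against $e^{\theta x}J_n(x)\,dx$ shows that $\int_{y\le0}f(y)e^{\theta y}D_n(y)\,dy\ge0$. On $[0,\infty)$ we have $f\ge0$ and $W_n\le D_n$. Therefore

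$$\begin{aligned}(1+C_0s)\alpha_n-\beta_n&\le\int_{\mathbb R}f(y)e^{\theta y}D_n(y)\,dy\\&\le(1+C_0s)\alpha_n-u(\theta-s)\beta_n+C(s\eta+\alpha_n^2).\end{aligned}$$

The second line uses (13) and the fact that $\varphi G^2=u^2/(4\varphi)$ changes by $O(s)$ between $\theta-s$ and $\theta$. By (4) and $\beta_n\ge\alpha_n/e$, we obtain

$$s^{3/2}\alpha_n\le C_1(s\eta+\alpha_n^2), \tag{15}$$

where $C_1$ does not depend on $\eta$, $n$ or $L$.

Choose $c_1=1/(8C_1^2)$. We claim that $\alpha_n\le s^{3/2}/(4C_1)$ for every $n$, when $L$ is large. This holds for $n=0$. If it holds for $n$, then (14) gives $\alpha_{n+1}\le s^{3/2}/(2C_1)$. Substituting this into the quadratic term of (15), at index $n+1$, yields

$$\alpha_{n+1}\le2C_1\eta s^{-1/2}=s^{3/2}/(4C_1).$$

*The two estimates.* The moment $\mathbb Ee^{\theta\tilde X_n}=G(\theta)+\theta\alpha_n$ is bounded, so Markov's inequality gives the bound on $\mathbb P(Z_i=L)$.

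Under a monotone coupling, $\mathbb E|\tilde Y_n-Y|\le\eta+2\alpha_n$, which tends to zero uniformly in $n$. Since $Y$ has no atom at zero, $\mathbb P(\tilde Y_n>0)\to1-q$ uniformly in $n$. This gives the bound on $\mathbb P(Z_i>0)$. $\square$

**Theorem 2.** *For every admissible law there are $c,C>0$ with the following property. If $d\ge C\varepsilon^{-5/4}$ and $N\le\exp(c\varepsilon^{-1/2})$, then every $N$-query algorithm returns an $\varepsilon$-optimal root-tree of $T_d$ with probability at most $1-q+o(1)$. The error term tends to zero with $\varepsilon$, uniformly in $d$ and the algorithm. In particular, the success probability is below $1/2$ for small $\varepsilon$.*

**Proof:** Set $\eta=3\varepsilon$ and $L=\sqrt{c_1/\eta}$. Call a root-tree $S$ *good* if $\sum_{i\in S}(\xi_i+\eta)>0$. Lemma 2, applied with parameter $\lceil\sqrt{C_2/\varepsilon}\,\rceil$, gives $m_{\max}(T_d)\ge\lambda_*-\varepsilon$ with probability $1-o(1)$. On this event, every $\varepsilon$-optimal root-tree is good, provided that $2\varepsilon<\lambda_*$. It suffices to bound the probability of returning a good root-tree.

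The output has at most $N$ nodes, so it lies in the first $N$ levels. Answer all deeper queries with private independent copies of $v$. This preserves the joint law of the output and the first $N$ levels, and hence the probability that the output is good. Next, precede each remaining query by queries to its unread ancestors, from the top down. The resulting algorithm reads at most $N^2$ entries, and it never reads a node before its parent.

When this algorithm selects a new node $i$, it has read nothing in the subtree of $i$. Given its history, the entries of that subtree therefore have their original law. By Lemma 5 and a union bound, it reads a node with $Z_i=L$ with probability at most $CN^2e^{-\theta L}$.

Suppose that it reads no such node and returns a good root-tree $S$. The cap is inactive on $S$. By induction from the leaves of $S$, each $Z_i$ with $i\in S$ is at least the sum of $\xi_j+\eta$ over the subtree of $S$ rooted at $i$. Thus the capped flux at the root is positive.

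The probability of a good output is consequently at most

$$1-q+o(1)+CN^2e^{-\theta L}.$$

The last term tends to zero when $N\le e^{\theta L/4}$. Finally, $1-q<1/2$ by (6). $\square$

The probability $1-q$ in Theorem 2 cannot be lowered. By Lemma 3, with probability at least $1-q-C/n$ the root cluster is non-empty and lies in the first $n$ levels. For $d\ge n$, it then contains the maximal root-tree of $T_d$, as in the proof of Theorem 1. Every fixed success probability below $1-q$ is therefore attainable with a constant number of queries.

## 6 Conclusion

For admissible i.i.d. entries on a full binary tree with at least $C\varepsilon^{-5/4}$ levels, finding an $\varepsilon$-optimal root-tree has query complexity $\exp(\Theta(\varepsilon^{-1/2}))$ as $\varepsilon\to0$. This holds for every fixed success probability in $(1-q,1)$, a range that includes $1/2$. It determines, up to the constant in the exponent, how far approximation can accelerate the key operation of [11] on that paper's binary-tree inputs.

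The lower bound concerns producing a root-tree, and it makes no claim about merely estimating $m_{\max}$. We have not determined the constant in the exponent, the complexity on shallower trees, or the number of queries needed for the exact maximal root-tree.

## References

[1] D. Aldous. Greedy search on the binary tree with random edge-weights. *Combinatorics, Probability and Computing*, 1, 1992.

[2] D. Aldous. On the critical value for "percolation" of minimum-weight trees in the mean-field distance model. *Combinatorics, Probability and Computing*, 7, 1998.

[3] D. Aldous. A Metropolis-type optimization algorithm on the infinite tree. *Algorithmica*, 22:388–412, 1998.

[4] D. Aldous, A. Contat, N. Curien, and O. Hénard. Parking on the infinite binary tree. arXiv:2205.15932, 2022.

[5] É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56, 1997.

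[6] J. Carlson and D. Eppstein. The weighted maximum-mean subtree and other bicriterion subtree problems. arXiv:cs/0503023, 2005.

[7] X. Chen, V. Dagard, B. Derrida, Y. Hu, M. Lifshits, and Z. Shi. The Derrida–Retaux conjecture on recursive models. arXiv:1907.01601, 2019.

[8] A. Contat and N. Curien. Universality for catalytic equations and fully parked trees. arXiv:2503.17348, 2025.

[9] N. Gantert, Y. Hu, and Z. Shi. Asymptotics for the survival probability in a killed branching random walk. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47, 2011.

[10] R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21, 1983.

[11] J. Liu, L. Sun, and J. Ye. Projection onto a nonnegative max-heap. In *Advances in Neural Information Processing Systems*, 2011.

[12] P. M. Pardalos and G. Xue. Algorithms for a class of isotonic regression problems. *Algorithmica*, 23:211–222, 1999.

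[13] R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, 19:1273–1291, 2009.

[14] R. Sethi and J. D. Ullman. The generation of optimal code for arithmetic expressions. *Journal of the ACM*, 17, 1970.

[15] Z. Shi. *Branching Random Walks*. Lecture Notes in Mathematics 2151, Springer, 2015.

[16] D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.
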